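# Minimax estimation of a jump coefficient that may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary, exponentially β-mixing jump diffusion is observed $n$ times with step $\Delta$. We assume that $\Delta\to0$, that $T=n\Delta\to\infty$, and that $n$ is at most a power of $1/\Delta$. The jump coefficient $\xi$ is $\alpha$-Hölder. The drift and the non-degenerate diffusion coefficient are $s$-Hölder, with $1\le s\le\alpha$. The Lévy measure is unknown, has exponential moments, and is normalised by its fourth moment. We determine the cost of dropping the usual assumption that $\xi$ is bounded away from zero. If only $\xi\ge0$ is known and $n\Delta^{2s}$ is bounded, the minimax squared $L^2$-risk for $\xi$ is of order
$$T^{-2\alpha/(2\alpha+1)}+(\Delta^2/n)^{2\alpha/(8\alpha+1)},$$
and an estimator that adapts to $\alpha$ and $s$ attains it. Over this class, for no $\alpha$ does a bound $CT^{-2\alpha/(2\alpha+1)}+o(\Delta)$ hold for all sampling schemes. We also treat a lower bound $\xi\ge\xi_0$ that depends on $n$; the transition occurs at $\xi_0\asymp\sqrt\Delta$.

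**Keywords:** jump diffusions, nonparametric estimation, minimax lower bound, small jumps.
**Subject classification:** 62G05, 62M05, 62C20.

## 1 Introduction

Let $X$ solve
$$dX_t=b(X_t)dt+\sigma(X_t)dW_t+\xi(X_{t^-})dL_t, \tag{1}$$
where $W$ is a Brownian motion and $L$ is an independent centred pure jump Lévy process with Lévy measure $\nu$. Put $I_k=\int z^k\nu(dz)$, and fix the scale of $\xi$ by $I_4=1$. From $X_0,X_\Delta,\dots,X_{n\Delta}$ we want to recover $\xi$ on $A=[0,1]$.

Bandi and Nguyen (2003) estimate the infinitesimal moments of $X$ with kernels. Mancini and Renò (2011), Park and Wang (2021) and Schmisser (2019) reach $\xi^2$ by thresholding the increments. Our starting point is Schmisser's paper *Non parametric estimation of the jump coefficient of a diffusion with jumps*, denoted [S] below. She regresses $(X_{(k+1)\Delta}-X_{k\Delta})^4/\Delta$ on $X_{k\Delta}$. For $\xi^4$ of regularity $\alpha$ she obtains the adaptive bound
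$$T^{-2\alpha/(2\alpha+1)}+\Delta,\qquad T=n\Delta. \tag{2}$$

To pass from $\xi^4$ to a lower power, [S, Section 3.5] uses the assumption $\xi\ge\xi_0>0$, and the resulting constant explodes as $\xi_0\to0$. This assumption excludes continuous diffusions, and also processes that jump only in part of the state space. We ask how far it can be relaxed. The answer involves the rate
$$\Psi_n=T^{-\frac{2\alpha}{2\alpha+1}}+\Phi_n,\qquad \Phi_n=\min\left\{\Big(\frac{\Delta^2}{n}\Big)^{\frac{2\alpha}{8\alpha+1}},\ \Big(\frac{\Delta^2}{n\xi_0^6}\Big)^{\frac{2\alpha}{2\alpha+1}}\right\},\tag{3}$$
where $\xi_0\in[0,1]$ may depend on $n$.

Suppose that $\xi$ is $\alpha$-Hölder, that $b$ and $\sigma$ are $s$-Hölder with $1\le s\le\alpha$, and that the assumptions of Section 2 hold. We prove three results on the squared $L^2$-risk for $\xi$.

- When $\Psi_n\ge\Delta^\alpha$, no estimator has a risk of smaller order than $\Psi_n$. A weaker lower bound holds without this condition.
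- For every $\gamma<(s+1)/2$, an adaptive estimator has risk $O(\Psi_n+\Delta^\gamma)$. Hence $\Psi_n$ is the minimax rate whenever $\Psi_n\ge\Delta^\gamma$.
- If $s>1$, the bound (2) extends to $\xi$ itself with $\xi_0=0$. For $\xi_0=0$ its remainder cannot be replaced by $o(\Delta)$, however smooth the coefficients are.

The exponent has a simple origin. Jumps of size $\rho\ll\sqrt\Delta$ are hidden by the Brownian increments, and $\sigma$ can absorb their variance. If they are symmetric, their first trace is a kurtosis of order $\rho^4/\Delta$. A window of width $h$ contains about $nh$ observations, so this trace is visible only if $nh\rho^8/\Delta^2\gtrsim1$. Taking $\rho=h^\alpha$ gives the first term in $\Phi_n$.

Slow rates caused by matching moments are familiar in finite mixtures (Chen, 1995; Heinrich and Kahn, 2018). In particular, $n^{-1/8}$ is the rate for two Gaussian components with a common unknown variance (Wu and Yang, 2020). Ray and Schmidt-Hieber (2016) study the effect of a singular link function in the white noise model. Reiß (2013) and Jacod and Reiß (2014) give lower bounds based on confusing jumps with volatility. We know of no earlier minimax result for a state-dependent jump coefficient near zero.

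Two difficulties are specific to (1). The transition law is not explicit, and must be compared at fourth order with that of a model with constant jump size. Moreover, the statistic of [S] has a bias close to $3\sigma^4\Delta$, whereas the new regime requires a bias $o(\Delta^2)$.

To reduce the bias we combine several lags, an idea used by Stanton (1997). Related corrections of infinitesimal moments appear in Lehnertz et al. (2018) and Rydin Gorjão et al. (2021). We show that, after averaging against a smooth function, the roughness of $\sigma$ enters the bias only quadratically. This is why any $s>1$ suffices to reach the new regime.

Section 2 gives the assumptions, Section 3 the results, and Section 4 the proofs.

**Notation.** We write $\|\cdot\|$ for the norm of $L^2(A)$, $\langle f,g\rangle=\int fg$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. The constants $c$, $C$, and those implied by $\lesssim$, may depend on the fixed parameters $\Lambda,\eta,\bar\alpha,\varepsilon$ introduced below and on the order of a moment or derivative. They never depend on $n$, $\Delta$, $h$, $\xi_0$ or the particular model. All statements are for $n$ large enough.

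## 2 Model and assumptions

For $\alpha\ge1$ and $l=\lceil\alpha\rceil-1$, set
$$|f|_\alpha=|f(0)|+\sum_{j=1}^l\|f^{(j)}\|_\infty+\sup_{x\ne y}\frac{|f^{(l)}(x)-f^{(l)}(y)|}{|x-y|^{\alpha-l}}.$$
Fix $\Lambda\ge2$ and $\bar\alpha\ge1$. Let $1\le s\le\alpha\le\bar\alpha$ and $\xi_0\in[0,1]$.

**Assumption A1.**

a. $|b|_s$, $|\sigma|_s$ and $|\xi|_\alpha$ are at most $\Lambda$.

b. $xb(x)\le-x^2/\Lambda$ for $|x|\ge\Lambda$.

c. $1/\Lambda\le\sigma\le\Lambda$ and $\xi_0\le\xi\le\Lambda$.

d. $I_4=1$, and $\int|z|^k\nu(dz)\le k!\,\Lambda^k$ for all $k\ge2$.

**Assumption A2.** The process is stationary, with mixing coefficients $\beta(t)\le\Lambda e^{-t/\Lambda}$. Its marginal law $\pi$ satisfies $\pi(B)\ge|B|/\Lambda$ for all Borel sets $B\subset A$.

**Assumption A3.** $\Delta\to0$, $T\to\infty$, and $n\le\Delta^{-\eta}$ for a fixed $\eta\ge3$.

These are uniform versions of the assumptions of [S], with Hölder regularity and with $\xi_0=0$ allowed. The jumps may have infinite variation. Assumption A3 is in force throughout. Let $\mathscr C$ be the class of models satisfying A1 and A2, and define
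$$\mathscr R_n=\inf_{\hat\xi}\sup_{\mathscr C}\mathbb E\|\hat\xi-\xi\|^2 .$$

**Lemma 1.** *Under A1, for $x,x'\in[-2,3]$, $q\ge2$ and $t\lesssim\Delta$,*
$$\mathbb E_x|X_t-x|^q\lesssim\Delta^{q/2}+\Delta\,\xi^q(x),$$
$$\big|\mathbb E_x(X_t-x)^4-\mathbb E_{x'}(X_t-x')^4\big|\lesssim|x-x'|\,\Delta\big(\Delta+\xi^3(x)+\xi^3(x')\big).$$

*Proof.* The Burkholder and Kunita inequalities (Applebaum, 2009, Section 4.4) give
$$\mathbb E_x|X_t-x|^q\lesssim\Delta^{q/2}+\int_0^t\mathbb E_x\big(\xi^q(X_u)+|X_u-x|^q\big)du.$$
Since $\xi$ is Lipschitz, Gronwall's lemma yields the first bound.

For the second, let $D$ and $D'$ be the increments of the solutions started at $x$ and $x'$ and driven by the same noise. The coefficients are Lipschitz, so $\mathbb E(D-D')^2\lesssim\Delta|x-x'|^2$. Apply the Cauchy–Schwarz inequality to $|D^4-D'^4|\le4|D-D'|(|D|^3+|D'|^3)$, and use the first bound with $q=6$. ∎

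## 3 Estimation of the jump coefficient

For a bandwidth $h$, set
$$V(h)=\min\left\{\Big(\frac{\Delta^2}{nh}\Big)^{1/4},\frac{\Delta^2}{nh\,\xi_0^6}\right\},\qquad v(h)=\frac1{Th}+V(h).$$
Let $h_*$ be the solution of $h^{2\alpha}=V(h)$. Then $\Phi_n=h_*^{2\alpha}$.

### 3.1 Lower bound

**Theorem 2.** *There is $\Lambda_0(\bar\alpha)$ such that, for $\Lambda\ge\Lambda_0$,*
$$\mathscr R_n\gtrsim T^{-2\alpha/(2\alpha+1)}+\min\{\Phi_n,V(\sqrt\Delta)\}.$$
*In particular, $\mathscr R_n\gtrsim\Psi_n$ if $\Psi_n\ge\Delta^\alpha$.*

The first term is the classical one. The second comes from the models
$$dX_t=-X_tdt+\sqrt{1-\xi^2(X_t)}\,dW_t+\xi(X_{t^-})dL_t,\qquad\nu(\{1\})=\nu(\{-1\})=\tfrac12. \tag{4}$$
In this family the drift, the Lévy measure and $\sigma^2+\xi^2$ are all known. Let $P_\xi$ be the transition kernel of (4) over time $\Delta$.

**Lemma 3.** *Let $\xi=\xi_*+\rho g$, where $0<\rho\le\xi_*\le\sqrt\Delta$ are constants, $0\le g\le1$, and $|g^{(j)}|\le C_j\Delta^{-j/2}$ for all $j$. If $\rho/\sqrt\Delta$ is below a constant depending on $C_1$, then*
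$$\sup_x\mathrm{KL}\big(P_\xi(x,\cdot),P_{\xi_*}(x,\cdot)\big)\lesssim\frac{\xi_*^6\rho^2}{\Delta^2}+\exp\Big(-\tfrac14\ln^{3/2}(1/\Delta)\Big).$$

### 3.2 Estimator with fixed bandwidth

Fix $\varepsilon\in(0,1)$ and an integer $R\ge(\bar\alpha+1)/\varepsilon$. Put
$$\lambda=\Delta^{(1-\varepsilon)/2},\qquad\tau=\lambda^{(s+1)/2},\qquad c_j=\frac{(-1)^{j+1}}{j}\binom Rj .$$
Then $(\Delta/\lambda^2)^R\le\tau^4$. The quantity $\tau$ is used only in the analysis.

For $0\le k<n'=\lfloor n/R\rfloor$, let
$$x_k=X_{kR\Delta},\qquad Y_k=\frac1\Delta\sum_{j=1}^Rc_j\big(X_{(kR+j)\Delta}-x_k\big)^4,\qquad m(x)=\mathbb E_xY_0 .$$
The next lemma shows that local averages of $m$ are close to those of $\xi^4$, and closer where $\xi$ is small.

**Lemma 4.** *Assume A1. Let $x_0\in[-1,2]$, and let $K$ be a smooth function supported in $[x_0-\lambda,x_0+\lambda]$ with $|K^{(j)}|\le C_j\lambda^{-1-j}$ for all $j$. Then*
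$$|\langle K,m-\xi^4\rangle|\lesssim\tau\Big(\tau+\sup_{|y-x_0|\le\lambda}\xi(y)\Big)^3.$$

The average is taken against Lebesgue measure, because $\pi$ need not be smooth. We therefore make the design uniform by keeping the same number of visits to each small cell, in the spirit of Hoffmann (1999).

Divide $A$ into dyadic cells $S$ of length $\ell$, with $\ln^3T/T\le\ell<2\ln^3T/T$. Set $N=\lceil n'\ell/(8\Lambda)\rceil$. Let $\mathcal K_S$ consist of the first $N$ indices $k<n'$ with $x_k\in S$, or of all of them if there are fewer. Let $\Omega_n$ be the event that every $\mathcal K_S$ has $N$ elements.

The bandwidths are
$$\mathscr H=\{h\in2^{-\mathbb N}:\ \max(\lambda,T^{-1/2})\le h\le\ln^{-4}T\}.$$
Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$, and put $d=\lceil\bar\alpha\rceil-1$. For each dyadic bin $I=[x_I,x_I+h)\subset A$ and each $0\le j\le4d$, define
$$K_{I,j}(x)=\frac1h\Big(\frac{x-x_I}h\Big)^j\varphi\Big(\frac{x-x_I}h\Big),\qquad\hat\mu_{I,j}=\sum_{S\subset I}\Big(\int_SK_{I,j}\Big)\frac1N\sum_{k\in\mathcal K_S}Y_k .$$
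Let $\hat P_I$ be a measurable minimiser, over real polynomials $P$ of degree at most $d$, of the contrast
$$\mathcal G_I(P)=\sum_{j=0}^{4d}\big(\hat\mu_{I,j}-\langle K_{I,j},P^4\rangle\big)^2 .$$
The estimator is $\hat\xi_h=\min(|\hat P_I|,\Lambda)$ on $I$. We fit the fourth power of a polynomial, instead of taking the root of a fitted polynomial, because this remains stable near the zeros of $\xi$.

**Proposition 5.** *Under A1 and A2, $\mathbb P(\Omega_n^c)\lesssim1/T$. Moreover, there are random variables $Z_h\ge0$ with $\mathbb EZ_h\lesssim h$ such that, on $\Omega_n$ and for all $h\in\mathscr H$,*
$$\|\hat\xi_h-\xi\|^2\le C_*\big(h^{2\alpha}+\tau^2+v(h)(1+Z_h)\big).$$

### 3.3 Adaptive estimator

We select $h$ by the method of Goldenshluger and Lepski (2011):
$$B(h)=\max_{h'\in\mathscr H,\,h'\le h}\big(\|\hat\xi_{h'}-\hat\xi_h\|^2-\kappa v(h')\big)_+,\qquad\hat h=\arg\min_{h\in\mathscr H}\{B(h)+\kappa v(h)\}.$$
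The procedure uses $\Lambda$, $\xi_0$, $\bar\alpha$ and $\varepsilon$. It does not use $\alpha$, $s$, $b$, $\sigma$ or $\nu$.

**Theorem 6.** *For any fixed $\kappa\ge4C_*$ and all $1\le s\le\alpha\le\bar\alpha$,*
$$\sup_{\mathscr C}\mathbb E\|\hat\xi_{\hat h}-\xi\|^2\lesssim\Psi_n+\Delta^{(1-\varepsilon)(s+1)/2}.$$

**Corollary 7.** *Let $\Lambda\ge\Lambda_0$. If $\Psi_n\gtrsim\Delta^\gamma$ for some fixed $\gamma<(s+1)/2$, then $\mathscr R_n\asymp\Psi_n$. In particular, if $\xi_0=0$ and $n\Delta^{2s}=O(1)$,*
$$\mathscr R_n\asymp T^{-2\alpha/(2\alpha+1)}+(\Delta^2/n)^{2\alpha/(8\alpha+1)}.$$

### 3.4 Comparison with the bound for $\xi^4$

Write $\psi_n=T^{-2\alpha/(2\alpha+1)}$. Then
$$\Phi_n=\psi_n\min\Big\{(\Delta/\psi_n)^{\frac{6\alpha}{8\alpha+1}},\ (\Delta/\xi_0^2)^{\frac{6\alpha}{2\alpha+1}}\Big\}. \tag{5}$$
In the range of Corollary 7, the classical rate $\psi_n$ is therefore attainable if and only if $\Delta\lesssim\psi_n$ or $\xi_0\gtrsim\sqrt\Delta$. For $\xi_0=0$, the new term takes over exactly where the two terms of (2) cross.

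For example, take $\alpha=s=2$ and $\Delta=n^{-1/4}$. The classical rate is $n^{-3/5}$ and the bound (2) is of order $n^{-1/4}$. The minimax risk for $\xi_0=0$ is of order $n^{-6/17}$.

**Corollary 8.** *Let $\xi_0=0$ and $\Lambda\ge\Lambda_0$.*

*(i) If $s>1$, then $\mathscr R_n\lesssim\psi_n+\Delta$.*

*(ii) For any $1\le s\le\alpha$, there is no constant $C$ such that $\mathscr R_n\le C\psi_n+o(\Delta)$ along all sampling schemes satisfying A3.*

Part (ii) concerns the estimation of $\xi$ uniformly in $\xi_0$. For fixed $\xi_0>0$ and $s>1$, Theorem 6 shows that the remainder in (2) can be improved. The improvement carries over to $\xi^2$ and $\xi^4$, since $\xi$ and $\hat\xi_{\hat h}$ are bounded.

We do not determine $\mathscr R_n$ outside the range of Corollary 7. In particular, for $s=1$ our upper bound has remainder $\Delta^{1-\varepsilon}$, and the new term is then established only as a lower bound.

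## 4 Proofs

### 4.1 Proof of Lemma 3

**Rescaling.** Fix $x$, and put $Z_t=(e^{\Delta t}X_{\Delta t}-x)/\sqrt\Delta$ for $t\in[0,1]$. This process starts at $0$ and has generator $\frac12e^{2\Delta t}\partial^2+\Delta B_r$, where
$$B_rf(y)=\frac{f(y+r)+f(y-r)}2-f(y)-\frac{r^2}2f''(y),$$
$$r=r(t,y)=\frac{e^{\Delta t}}{\sqrt\Delta}\,\xi\big(e^{-\Delta t}(x+\sqrt\Delta\,y)\big).$$
Let $\bar Z$ and $\bar r$ be the corresponding objects for the constant coefficient $\xi_*$.

We have $0\le r,\bar r\le3$, and both are $O(\xi_*/\sqrt\Delta)$. The function $r-\bar r$ and its $y$-derivatives are $O(\rho/\sqrt\Delta)$. By the smallness assumption, $|\partial_yr|\le1/2$.

Set $\Gamma=\xi_*^3\rho/\Delta\le1$ and $\theta_n=\ln^{3/4}(1/\Delta)$. We shall prove that $Z_1$ and $\bar Z_1$ have densities $p$ and $q$ satisfying
$$\|e^{\theta y}(p-q)\|_{L^2(\mathbb R)}\lesssim\Gamma e^{5\theta^2/8}\qquad\text{for }|\theta|\le\theta_n. \tag{6}$$
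The use of exponential weights follows Davies (1987).

**The backward equation.** For $f\in C_c^\infty$, consider
$$\partial_tu+\tfrac12e^{2\Delta t}u''+\Delta B_ru=0,\qquad u_1=f,$$
and put $U_t=e^{-\theta y}u_t$. In this subsection $\|\cdot\|_j$ is the norm of $H^j(\mathbb R)$, with Fourier weight $(1+|k|^2)^{j/2}$.

The maps $y\mapsto y\pm r$ are diffeomorphisms whose derivatives, and those of their inverses, are uniformly bounded. Hence $e^{-\theta y}B_re^{\theta y}$ maps $H^{j+1}$ to $H^{j-1}$ with norm at most $Ce^{4|\theta|}$, for $0\le j\le5$. Also
$$\langle U,(\partial+\theta)^2U\rangle_j=(\theta^2+1)\|U\|_j^2-\|U\|_{j+1}^2.$$
Since $\Delta e^{4\theta_n}\to0$, we obtain the energy inequality
$$-\frac d{dt}\|U_t\|_j^2\le\Big(\frac98\theta^2+1\Big)\|U_t\|_j^2-\frac12\|U_t\|_{j+1}^2,\qquad0\le j\le5 .$$
These boundedness and coercivity estimates are the hypotheses of Lions' existence theorem (Lions and Magenes, 1972, Chapter 3). It provides a solution $U\in C([0,1];H^5)\cap L^2([0,1];H^6)$, for which the inequality holds almost everywhere.

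Put $E_j(t)=e^{-(9\theta^2/8+1)t}\|U_{1-t}\|_j^2$. Then $E_j'\le-E_{j+1}/2$, so $\sum_{j\le5}(t/2)^jE_j(t)/j!$ is non-increasing. Therefore
$$\|U_t\|_0+(1-t)^{5/2}\|U_t\|_5\lesssim e^{9\theta^2(1-t)/16}\|U_1\|_0. \tag{7}$$

**Comparison of the two laws.** The function $u$ is $C^{1,2}$, and it and its relevant derivatives grow at most exponentially. Both processes have all exponential moments. Itô's formula thus gives
$$\mathbb Ef(Z_1)-\mathbb Ef(\bar Z_1)=\Delta\int_0^1\mathbb E\big[(B_r-B_{\bar r})u_t(\bar Z_t)\big]dt. \tag{8}$$
By Taylor's formula,
$$\partial_rB_ru(y)=\frac{r^3}4\int_{-1}^1(1-|z|)^2u^{(4)}(y+zr)\,dz .$$
Integrate this from $\bar r$ to $r$. It follows that $\Delta(B_r-B_{\bar r})u$ is an average of terms $\varsigma(y)\,u^{(4)}(H(y))$. Here $\|\varsigma\|_{C^4}\lesssim\Gamma$, and $H$ is a diffeomorphism with $|H(y)-y|\le3$, $1/2\le H'\le3/2$ and bounded higher derivatives.

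The variable $\bar Z_t$ is the sum of a centred Gaussian variable with variance in $[4t/5,9t/8]$ and an independent compound Poisson variable. The Laplace transform of the latter at $\theta$ is at most $\exp(\Delta e^{3|\theta|})\le e$. Writing $q_t$ for the density of $\bar Z_t$, we get
$$\mathbb Ee^{\theta\bar Z_t}\lesssim e^{9\theta^2t/16},\qquad\sum_{i\le4}\|e^{\theta y}q_t^{(i)}\|_0\lesssim(1+|\theta|)^4e^{9\theta^2t/16}\quad(t\ge\tfrac12). \tag{9}$$

For $t\le1/2$, use the Sobolev bound $|u_t^{(4)}(y)|\lesssim(1+|\theta|)^4e^{\theta y}\|U_t\|_5$ and the first part of (9). For $t>1/2$, change variables and integrate by parts four times:
$$\int q_t\,\varsigma\,(u_t^{(4)}\circ H)=\int\big[(q_t\varsigma/H')\circ H^{-1}\big]^{(4)}u_t .$$
Then use the Cauchy–Schwarz inequality and the second part of (9). In both cases, (7) bounds the contribution of time $t$ to (8) by
$$C\,\Gamma e^{9\theta^2/16+C|\theta|}\,\|e^{-\theta y}f\|_0.$$
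Duality gives the existence of $p$ and the bound (6).

**The divergence.** Considering the event that there is no jump gives $q(y)\gtrsim e^{-5y^2/8}$. Also $q\le1$. The divergence is the integral of
$$k=p\ln(p/q)-p+q\le(p-q)^2/q.$$
For an integer $j$ with $|j|\le\theta_n$, apply (6) with $\theta=j$:
$$\int_{j-1}^{j+1}k\lesssim\Gamma^2\exp\Big(\big(\tfrac54-2+\tfrac58\big)j^2+C|j|\Big).$$
The sum over $j$ is $O(\Gamma^2)$.

On $|y|>\theta_n$, use instead
$$k\le|p-q|\big(1+\ln_+(p/q)\big)\le(p-q)^2+C(1+y^2)|p-q|.$$
By (6) with $\theta=\pm\theta_n$ and the Cauchy–Schwarz inequality, this region contributes $O(e^{-\theta_n^2/4})$. Finally, $Z_1$ is the same affine function of $X_\Delta$ in both models, so the rescaling does not change the divergence. ∎

### 4.2 Proof of Theorem 2

**The hypotheses belong to the class.** Let $D=\lfloor1/h\rfloor$. For $\iota\in\{0,1\}^D$, put
$$\xi_\iota(x)=\xi_*+\rho\sum_{j=1}^D\iota_j\,\varphi(x/h-j+1),\qquad\xi_*\ge\xi_0,\quad\rho\le h^\alpha .$$
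We use two families. In both, $b(x)=-x$, $1/2\le\sigma\le1$, $\xi\le2$, and $\nu$ is symmetric with $\nu(\mathbb R)\le1$ and $I_2\le1$. The norms $|\xi|_\alpha$ and $|\sigma|_s$ are bounded in terms of $\bar\alpha$. So A1 holds for large $\Lambda$.

The generator applied to $x^2$ is at most $5-2x^2$. With probability at least $e^{-1}$ there is no jump in $[0,1]$. The diffusion without jumps has a time-one density that is bounded below on compact sets, with a bound depending only on the preceding constants (Aronson, 1968).

Harris' theorem, in the form of Hairer and Mattingly (2011), turns this drift condition and minorisation into a unique invariant law $\pi_\iota$. It satisfies, with uniform constants,
$$\int x^2d\pi_\iota\le C,\qquad\|\mathbb P_x(X_t\in\cdot)-\pi_\iota\|_{TV}\le C(1+x^2)e^{-ct}. \tag{10}$$
The minorisation also bounds $\pi_\iota$ from below on $A$. Hence A2 holds for $\Lambda\ge\Lambda_0$.

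**Reduction to one transition.** Let $P_\iota$ be the transition kernel over time $\Delta$. We claim that $\mathscr R_n\gtrsim\rho^2$ as soon as $h\to0$, $Th\to\infty$ and
$$\sup_{\iota,x}\mathrm{KL}\big(P_\iota(x,\cdot),P_0(x,\cdot)\big)\le\frac1{100\,nh}. \tag{11}$$

First start every chain from $\pi_0$. The law of the sample is then within divergence $D/50$ of the law for $\iota=0$. The Varshamov–Gilbert lemma provides at least $2^{D/8}$ indices at mutual Hamming distance at least $D/8$. The corresponding functions are at mutual $L^2$ distance at least $c\rho$. By Fano's inequality, every test between them has maximal error probability at least $1/2$. See Tsybakov (2009, Chapter 2) for both tools.

It remains to restore the stationary initial laws. Take $k=\lceil\sqrt{Th}/\Delta\rceil$. Pinsker's inequality, (10) and (11) give
$$\|\pi_\iota-\pi_0\|_{TV}\le\|\pi_\iota-\pi_0P_\iota^k\|_{TV}+\|\pi_0P_\iota^k-\pi_0P_0^k\|_{TV}\lesssim e^{-c\sqrt{Th}}+(Th)^{-1/4}\to0 .$$
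So the error probabilities change by $o(1)$, which proves the claim.

**First family.** Take $\sigma=1$, $\nu=\frac13\mathcal N(0,1)$, $\xi_*=1$, $h=T^{-1/(2\alpha+1)}$ and $\rho=ch^\alpha$. The path laws on $[0,\Delta]$ differ only through the law of the jump sizes. Their divergence is therefore at most
$$\frac\Delta3\sup_y\mathrm{KL}\big(\mathcal N(0,\xi_\iota^2(y)),\mathcal N(0,1)\big)\lesssim\Delta\rho^2=\frac{c^2}{nh}.$$
For small $c$, (11) holds, and $\mathscr R_n\gtrsim\psi_n$.

**Second family.** Take $h=\max(h_*,\sqrt\Delta)$. Then
$$V(h)=\min\{\Phi_n,V(\sqrt\Delta)\}\le h^{2\alpha}.$$
If $V(h)\le1/(Th)$, then $V(h)\le\min\{h^{2\alpha},1/(Th)\}\le\psi_n$, and the first family suffices.

Suppose now that $V(h)>1/(Th)$. Since $\Delta^2/n=\Delta^3/T$, the definition of $V$ gives $1/(Th)<\Delta$, $V(h)<\Delta$ and $\xi_0<\sqrt\Delta$. In particular $Th\to\infty$. Use the models (4) with
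$$\rho=c\sqrt{V(h)},\qquad\xi_*=\max(\xi_0,\rho).$$
For small $c$, Lemma 3 applies, because $h\ge\sqrt\Delta$. Moreover,
$$\frac{\xi_*^6\rho^2}{\Delta^2}\le\frac{c^2\max\{\xi_0^6V(h),V(h)^4\}}{\Delta^2}\le\frac{c^2}{nh}.$$
The exponential term in Lemma 3 is $o(1/n)$ by A3. Thus (11) holds, and $\mathscr R_n\gtrsim V(h)$.

Finally, suppose $\Psi_n\ge\Delta^\alpha$. If $h_*\ge\sqrt\Delta$, then $V(h)=\Phi_n$. Otherwise $V(h)=V(\sqrt\Delta)\ge(h_*/\sqrt\Delta)\,\Phi_n$, because $hV(h)$ is non-decreasing. In this second case, either $\psi_n\ge\Phi_n$, or $\Phi_n\ge\Delta^\alpha/2$ and hence $h_*\gtrsim\sqrt\Delta$. In every case $\mathscr R_n\gtrsim\Psi_n$. ∎

### 4.3 Proof of Lemma 4

Throughout, $|x-x_0|\le\lambda$, and times are at most $R\Delta$. Put
$$r=\lambda^s+\sup_{|y-x_0|\le\lambda}\xi(y),\qquad\omega=\lambda+r,\qquad w(y)=1+|y-x_0|/\omega .$$
We write $f=O_w(u)$ if $|f|\le Cu\,w^M$ on $\mathbb R$ for some constants $C$ and $M$. By Lemma 1, this implies $\mathbb E_x|f(X_t)|\lesssim u$.

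We have $\xi=O_w(r)$. If $r\ge\lambda$, this follows from the Lipschitz property. If $r<\lambda$, the Taylor polynomial of $\xi$ at $x_0$ of degree $\lceil s\rceil-1$ is $O(r)$ on $[x_0-\lambda,x_0+\lambda]$. It is therefore $O_w(r)$ on $\mathbb R$, and so is the remainder $O(|y-x_0|^s)$.

**Step 1: smoothing the coefficients.** Let $a=\sigma^2+I_2\xi^2$. The generator is $\mathcal L=\mathcal A+J_\xi$, where $\mathcal Ag=\frac12ag''+bg'$ and, with $\xi=\xi(y)$,
$$J_\xi g(y)=\int\Big(g(y+\xi z)-g(y)-\xi zg'(y)-\tfrac12\xi^2z^2g''(y)\Big)\nu(dz).$$

For $f\in\{a,b,\xi\}$, let $\bar f$ be the convolution of $f$, at scale $\lambda$, with a smooth compactly supported kernel of order greater than $\bar\alpha$. Then
$$|f-\bar f|\lesssim\lambda^s,\qquad\mathrm{Lip}(f-\bar f)\lesssim\lambda^{s-1},\qquad|\bar f^{(j)}|\lesssim\lambda^{1-j}\quad(j\ge1).$$
Define $\bar{\mathcal L}=\bar{\mathcal A}+J_{\bar\xi}$ with these coefficients. It need not generate a Markov process.

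Both $\xi$ and $\bar\xi$ are at most $C\omega w$ in absolute value. Hence, for any $e$ with $|e|\le\max(\xi(y),|\bar\xi(y)|)$,
$$w(y+ez)\lesssim(1+|z|)\,w(y). \tag{12}$$
Together with A1d, this allows $O_w$ bounds to be integrated against the jumps.

**Step 2: an approximate solution.** For $f_x(y)=(y-x)^4$,
$$\bar{\mathcal L}f_x=4\bar b\,(y-x)^3+6\bar a\,(y-x)^2+4I_3\bar\xi^3(y-x)+\bar\xi^4 .$$
Each term has at least two factors that are $O_w(\omega)$. By Leibniz' rule, $g=\bar{\mathcal L}f_x$ satisfies
$$g^{(i)}=O_w(\omega\lambda^{1-i})\qquad\text{for all }i\ge1. \tag{13}$$

For any $g$ satisfying (13), write
$$\bar{\mathcal L}g=\bar bg'+\tfrac12(\bar a-I_2\bar\xi^2)g''+\bar\xi^2\iint_0^1(1-u)z^2g''(y+uz\bar\xi)\,du\,\nu(dz).$$
The chain rule and (12) show that $(\bar{\mathcal L}g)^{(i)}=O_w(\omega\lambda^{-1-i})$ for all $i\ge0$. In particular, $\lambda^2\bar{\mathcal L}$ preserves (13).

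Now set $U_t=\sum_{j=0}^Rt^j\bar{\mathcal L}^jf_x/j!$. Since $t\lesssim\lambda^2$,
$$U_t^{(i)}=O_w(\omega^{4-i})\quad(i=1,2,3),\qquad(\partial_t-\bar{\mathcal L})U_t=O_w\big((\Delta/\lambda^2)^R\big).$$
Dynkin's formula gives
$$\mathbb E_x(X_t-x)^4=U_t(x)+\int_0^t\mathbb E_x\big[(\mathcal L-\bar{\mathcal L})U_{t-u}(X_u)\big]du+O(\Delta\tau^4). \tag{14}$$

**Step 3: the jump part.** Differentiating $J_e$ with respect to the amplitude $e$ gives
$$|\partial_eJ_eg(y)|\le\frac{e^2}2\int|z|^3\sup_{|u|\le1}|g'''(y+uez)|\,\nu(dz).$$
Both $\xi$ and $\bar\xi$ are $O_w(r)$, so
$$(J_\xi-J_{\bar\xi})U_t=O_w(\lambda^sr^2\omega). \tag{15}$$

**Step 4: the diffusion part.** Put $\phi_{x,t}=(\mathcal A-\bar{\mathcal A})U_t$. This function is locally Lipschitz, with derivative $O_w(\lambda^{s-1}\omega^2)$.

Let $\tilde P_t$ be the semigroup of $\tilde{\mathcal A}=\frac12\bar a\partial^2+\chi\bar b\,\partial$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[-2,3]$. The coefficients of $\tilde{\mathcal A}$ are uniformly bounded, Lipschitz and elliptic. Its transition density therefore satisfies (Friedman, 1964, Chapter 9)
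$$|\partial_y^i\tilde p_t(y,z)|\lesssim t^{-(1+i)/2}e^{-c(y-z)^2/t},\qquad i=0,1,2 .$$
For $i=1,2$, the integral of $\partial_y^i\tilde p_t(y,z)$ in $z$ vanishes. Hence, for $\phi=\phi_{x,t'}$,
$$(\tilde P_t\phi)^{(i)}=O_w\big(t^{(1-i)/2}\lambda^{s-1}\omega^2\big),\qquad i=1,2.$$

The functions $\sigma^2-\bar a$, $\xi^2$ and $b-\chi\bar b$ are all $O_w(\lambda^s+r^2)$. For the last one, use $|b-\chi\bar b|\lesssim\lambda^s+|y-x_0|^{s+2}$. Applying Dynkin's formula again,
$$\mathbb E_x\phi(X_u)-\tilde P_u\phi(x)=\int_0^u\mathbb E_x\big[(\mathcal L-\tilde{\mathcal A})\tilde P_{u-t}\phi(X_t)\big]dt=O\big(\lambda^s\omega^2(\lambda^s+r^2)\big). \tag{16}$$

Since $s\ge1$ and $\omega\lesssim1$, the errors in (15) and (16) are at most a constant times
$$\lambda^{2s+2}+\lambda^{s+1}r^2+\lambda^sr^3\lesssim\tau(\tau+r)^3 .$$
Integrating (14) against $K$, we obtain
$$\int K(x)\,\mathbb E_x(X_t-x)^4dx=\int K(x)U_t(x)dx+G(t)+O\big(\Delta\tau(\tau+r)^3\big), \tag{17}$$
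where
$$G(t)=\int K(x)\int_0^t\tilde P_u\phi_{x,t-u}(x)\,du\,dx .$$

**Step 5: $G$ is smooth in time.** The function $\phi_{x,t}$ is a polynomial in $x$ of degree at most four. Let $L_0,\dots,L_4$ be the Lagrange polynomials of five equally spaced points $z_0,\dots,z_4$ spanning $[x_0-\lambda,x_0+\lambda]$. Then
$$\phi_{x,t}=\sum_{i\le4}\sum_{j\le R}L_i(x)\,t^j\phi_{ij},\qquad\phi_{ij}=\frac{(\mathcal A-\bar{\mathcal A})\bar{\mathcal L}^jf_{z_i}}{j!}=O_w(\lambda^{-2j}).$$
Therefore
$$G(t)=\sum_{i,j}\int_0^t(t-u)^jg_{ij}(u)\,du,\qquad g_{ij}(u)=\langle KL_i,\tilde P_u\phi_{ij}\rangle.$$

Moving the generator onto the smooth, compactly supported function $KL_i$ gives
$$g_{ij}^{(q)}(u)=\big\langle(\tilde{\mathcal A}^*)^q(KL_i),\tilde P_u\phi_{ij}\big\rangle=O(\lambda^{-2q-2j}).$$
Thus $G^{(R+1)}=\sum_{i,j}j!\,g_{ij}^{(R-j)}=O(\lambda^{-2R})$. Moreover $G(0)=0$. Also $G'(0)=\int K(x)\phi_{x,0}(x)dx=0$, because $f_x'(x)=f_x''(x)=0$.

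**Step 6: combining the lags.** The sum $\sum_jc_jj^q$ equals $1$ for $q=1$ and $0$ for $2\le q\le R$. Hence
$$\frac1\Delta\sum_jc_jU_{j\Delta}(x)=\bar{\mathcal L}f_x(x)=\bar\xi^4(x)=\xi^4(x)+O(\lambda^sr^3).$$
By Taylor's formula,
$$\frac1\Delta\sum_jc_jG(j\Delta)=O\big((\Delta/\lambda^2)^R\big)=O(\tau^4).$$
Insert these two relations into (17). Since $\lambda^s\le\tau$, the lemma follows. ∎

### 4.4 Proof of Proposition 5

**The event $\Omega_n$.** Split $(x_k)$ into blocks of $q=\lceil4\Lambda\ln T/(R\Delta)\rceil$ terms, and keep every other block. This gives $p=\lfloor n'/(2q)\rfloor\asymp T/\ln T$ blocks. By Berbee's coupling lemma, they coincide with independent blocks outside an event of probability at most $p\Lambda T^{-4}$.

The fraction of a block spent in a given cell lies in $[0,1]$ and has mean at least $\ell/\Lambda$. By Chernoff's bound, the cell receives at least $pq\ell/(2\Lambda)\ge n'\ell/(8\Lambda)$ visits, except with probability $e^{-p\ell/(8\Lambda)}\le e^{-c\ln^2T}$. There are at most $T$ cells, so $\mathbb P(\Omega_n^c)\lesssim1/T$.

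**The bias on a bin.** Put
$$\varrho=h^\alpha+\tau+(Th)^{-1/2},\qquad r_I=\varrho+\sup_I\xi\lesssim1.$$
Let $Q_I$ be the Taylor polynomial of $\xi$ at $x_I$, of degree $\lceil\alpha\rceil-1$. Within distance $2h$ of $I$ we have $|\xi-Q_I|\lesssim h^\alpha$, and hence $\xi\lesssim r_I$.

A smooth partition of unity at scale $\lambda\le h$ writes $K_{I,j}$ as $\lambda/h$ times a sum of $O(h/\lambda)$ functions to which Lemma 4 applies. Therefore
$$|\langle K_{I,j},m-Q_I^4\rangle|\lesssim(\tau+h^\alpha)\,r_I^3. \tag{18}$$

Let $M_{I,j}$ be defined like $\hat\mu_{I,j}$, with $Y_k-m(x_k)$ in place of $Y_k$. By Lemma 1, the oscillation of $m$ on a cell of $I$ is $O(\ell(\Delta+r_I^3))$. We have $\ell\lesssim1/(Th)$. Distinguishing the cases $\Delta\le1/(Th)$ and $\Delta>1/(Th)$ also gives
$$\frac\Delta{Th}\le\frac1{(Th)^2}+\frac\Delta{\sqrt{nh}}.$$
So, on $\Omega_n$,
$$|\hat\mu_{I,j}-M_{I,j}-\langle K_{I,j},m\rangle|\lesssim\varrho\,r_I^3+\frac\Delta{\sqrt{nh}}. \tag{19}$$

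**The noise.** We can write $M_{I,j}=\sum_k\varpi_k(Y_k-m(x_k))$, where $\varpi_k$ is known at time $kR\Delta$ and vanishes unless $x_k\in I$. This is a martingale. The weights are $O(1/(nh))$, and $O(nh)$ of them are nonzero.

For $x\in I$, Lemma 1 gives
$$\mathbb E_xY_0^2\lesssim\Delta^2+r_I^8/\Delta,\qquad\mathbb E_xY_0^4\lesssim\Delta^4+r_I^{16}/\Delta^3.$$
Set $s_I^2=r_I^8/(Th)+\Delta^2/(nh)$. The predictable variation satisfies $\langle M_{I,j}\rangle\lesssim s_I^2$. Since $Th\ge1$, the sum of the fourth moments of the increments is $O(s_I^4)$. Rosenthal's inequality then gives $\mathbb EM_{I,j}^4\lesssim s_I^4$.

For fixed $j$, the martingales $(M_{I,j}^2-\langle M_{I,j}\rangle)/s_I^2$ attached to different bins never move at the same step. They are therefore orthogonal, and their second moments are bounded. Define
$$Z_h=\Big(h\sum_{I,j}\frac{M_{I,j}^2-\langle M_{I,j}\rangle}{s_I^2}\Big)^2,\qquad\zeta_I^2=\sum_j\frac{M_{I,j}^2}{s_I^2}.$$
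Then
$$\mathbb EZ_h\lesssim h,\qquad h\sum_I\zeta_I^2\lesssim1+Z_h. \tag{20}$$

**Taking the fourth root.** Let $\|\cdot\|_I$ be the supremum norm on $I$. For polynomials of bounded degree, $\|PQ\|_I\gtrsim\|P\|_I\|Q\|_I$. This follows by scaling and compactness, since a product of nonzero polynomials is nonzero.

Apply this to $P^4-Q^4=(P-Q)(P+Q)(P^2+Q^2)$, and put $M=\max(\|P\|_I,\|Q\|_I)$. The larger of the two norms $\|P\pm Q\|_I$ is at least $M$. The smaller is at least $\big\||P|-|Q|\big\|_I$. Also $\|P^2+Q^2\|_I\ge M^2$. With $e_I=\big\||\hat P_I|-|Q_I|\big\|_I$, we conclude that
$$e_I\,(e_I+\|Q_I\|_I)^3\lesssim\|\hat P_I^4-Q_I^4\|_I. \tag{21}$$

On polynomials of degree at most $4d$, the map $P\mapsto(\sum_j\langle K_{I,j},P\rangle^2)^{1/2}$ is a norm. By scaling, it is equivalent to $\|\cdot\|_I$ uniformly in $I$ and $h$. Since $\mathcal G_I(\hat P_I)\le\mathcal G_I(Q_I)$, the bounds (18) and (19) give, on $\Omega_n$,
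$$\|\hat P_I^4-Q_I^4\|_I\lesssim\mathcal G_I(Q_I)^{1/2}\lesssim r_I^3\Big(\varrho+\frac{\zeta_I}{\sqrt{Th}}\Big)+(1+\zeta_I)\frac\Delta{\sqrt{nh}}. \tag{22}$$

Suppose that $e_I>\varrho$. Then $e_I+\|Q_I\|_I\gtrsim r_I\ge\xi_0$. If the first term of (22) is the larger, (21) gives $e_I\lesssim\varrho+\zeta_I/\sqrt{Th}$. If the second is the larger, (21) gives
$$e_I\max(e_I,\xi_0)^3\lesssim(1+\zeta_I)\frac{\Delta}{\sqrt{nh}},$$
and so $e_I^2\lesssim(1+\zeta_I)^2V(h)$. In all cases, including $e_I\le\varrho$,
$$e_I^2\lesssim h^{2\alpha}+\tau^2+v(h)(1+\zeta_I^2).$$
On $I$ we have $|\hat\xi_h-\xi|\le e_I+Ch^\alpha$. Multiply the square of this bound by $h$, sum over the bins, and use (20). ∎

### 4.5 Proof of Theorem 6

Fix $h\in\mathscr H$. Considering the cases $\hat h\le h$ and $\hat h>h$, the definition of $\hat h$ gives
$$\|\hat\xi_{\hat h}-\hat\xi_h\|^2\le2B(h)+2\kappa v(h).$$
The function $v$ is decreasing and $\kappa\ge4C_*$. Proposition 5 therefore implies, on $\Omega_n$,
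$$B(h)\le4C_*\Big(h^{2\alpha}+\tau^2+\sum_{h'\in\mathscr H}v(h')Z_{h'}\Big).$$

Since $h'v(h')\le v(1)$ and $\mathscr H$ has $O(\ln T)$ elements, the expectation of the last sum is $O(v(1)\ln T)$. Moreover $v(h)\ge h^{-1/4}v(1)\ge v(1)\ln T$. The event $\Omega_n^c$ contributes $O(1/T)$, because the estimator is bounded. Hence
$$\mathbb E\|\hat\xi_{\hat h}-\xi\|^2\lesssim\min_{h\in\mathscr H}\{h^{2\alpha}+v(h)\}+\tau^2 .$$

Let $h$ be the smallest dyadic number not less than $\max(T^{-1/(2\alpha+1)},h_*,\lambda)$. By A3, it is bounded by a negative power of $T$, so it belongs to $\mathscr H$. For this choice,
$$v(h)\le\Psi_n,\qquad h^{2\alpha}\lesssim\Psi_n+\lambda^{2\alpha}\le\Psi_n+\tau^2.$$
As $\tau^2=\Delta^{(1-\varepsilon)(s+1)/2}$, the theorem follows. ∎

### 4.6 Proof of Corollaries 7 and 8

For Corollary 7, choose $\varepsilon$ with $(1-\varepsilon)(s+1)/2\ge\gamma$. Theorem 6 gives $\mathscr R_n\lesssim\Psi_n$. Since $\gamma<\alpha$, Theorem 2 gives the reverse inequality. If $\xi_0=0$ and $n\Delta^{2s}=O(1)$, then $\Phi_n\gtrsim\Delta^\gamma$ with
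$$\gamma=\frac{4\alpha(s+1)}{8\alpha+1}<\frac{s+1}2.$$

For Corollary 8(i), equation (5) gives $\Phi_n\le\max(\psi_n,\Delta)$. Apply Theorem 6 with $(1-\varepsilon)(s+1)\ge2$.

For Corollary 8(ii), fix $M\ge1$ and take a scheme with $T\sim M\Delta^{-1-1/(2\alpha)}$. It satisfies A3, and
$$\psi_n\sim M^{-\frac{2\alpha}{2\alpha+1}}\Delta,\qquad\Phi_n\sim M^{-\frac{2\alpha}{8\alpha+1}}\Delta,\qquad V(\sqrt\Delta)\sim M^{-1/4}\Delta^{\frac78+\frac1{8\alpha}} .$$
Since $\alpha\ge1$, Theorem 2 gives $\liminf\mathscr R_n/\Delta\ge cM^{-1/4}$, with $c$ independent of $M$. A bound $C\psi_n+o(\Delta)$ would give $\limsup\mathscr R_n/\Delta\le CM^{-2/3}$. These two inequalities are incompatible for large $M$. ∎

## References

D. Applebaum. *Lévy Processes and Stochastic Calculus*, 2nd edition. Cambridge University Press, 2009.

D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22, 1968.

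F. M. Bandi and T. H. Nguyen. On the functional estimation of jump-diffusion models. *J. Econometrics*, 116, 2003.

J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 23, 1995.

E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.*, 109, 1987.

A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39, 2011.

M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46, 2018.

M. Hoffmann. Adaptive estimation in diffusion processes. *Stochastic Process. Appl.*, 79, 1999.

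J. Jacod and M. Reiß. A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.*, 42, 2014.

K. Lehnertz, L. Zabawa and M. R. Rahimi Tabar. Characterizing abrupt transitions in stochastic dynamics. *New J. Phys.*, 20:113043, 2018.

J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications I*. Springer, 1972.

C. Mancini and R. Renò. Threshold estimation of Markov models with jumps and interest rate modeling. *J. Econometrics*, 160, 2011.

J. Y. Park and B. Wang. Nonparametric estimation of jump diffusion models. *J. Econometrics*, 222, 2021.

K. Ray and J. Schmidt-Hieber. Minimax theory for a class of nonlinear statistical inverse problems. *Inverse Problems*, 32, 2016.

M. Reiß. Testing the characteristics of a Lévy process. *Stochastic Process. Appl.*, 123, 2013.

L. Rydin Gorjão, D. Witthaut, K. Lehnertz and P. G. Lind. Arbitrary-order finite-time corrections for the Kramers–Moyal operator. *Entropy*, 23:517, 2021.

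É. Schmisser. Non parametric estimation of the diffusion coefficients of a diffusion with jumps. *Stochastic Process. Appl.*, 129, 2019.

[S] É. Schmisser. Non parametric estimation of the jump coefficient of a diffusion with jumps. Manuscript.

R. Stanton. A nonparametric model of term structure dynamics and the market price of interest rate risk. *J. Finance*, 52, 1997.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 2020.
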